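\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\tX}{\widetilde X}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Sharp Power Thresholds for Union Null Hypotheses\\ with Many Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature is a mutual signal if it is associated with the outcome in each of $K$ independent experiments. Knockoff methods select mutual signals with false discovery rate (FDR) control, but how strong the signals must be as $K$ grows has been an open question. We determine the minimax signal strength in a Gaussian linear model for every $K$, with its exact constant outside two transition windows. It is not monotone in $K$. Suppose that $s$ of $p$ features have standardized effects of size at least a constant $\mu$ in every experiment, and that every other feature is null in a fixed fraction of the experiments. Full power is attainable when $\log p\ll K\le\exp\{(1-\epsilon)\mu\sqrt{\log s}\}$. Only trivial worst-case power is attainable when $K\ll\log p$ or $K\ge\exp\{(1+\epsilon)\mu\sqrt{\log s}\}$. The optimal procedures control the FDR in finite samples for arbitrary conditional distributions of the outcomes. In contrast, every \textit{Simultaneous knockoff}+ filter has trivial worst-case power throughout this window.
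\end{abstract}

\section{Introduction}

Replication is increasingly assessed across many small experiments. Each added experiment brings more data, but it is also one more place where a finding must hold. This paper asks which of the two effects prevails.

We observe $K\ge2$ independent experiments. The $k$-th consists of $n$ i.i.d.\ copies of $(Y^k,X^k)$ with $X^k\in\R^p$. Let $\cH^k$ be the set of $j\in[p]$ for which $X^k_j$ is independent of $Y^k$ given $X^k_{-j}$. The union nulls form the set $\cH=\cup_k\cH^k$, and the mutual signals form $\cS=[p]\setminus\cH$. For a selection set $\hS$, define
\[
\mathrm{FDR}=\E\frac{|\hS\cap\cH|}{|\hS|\vee1},\qquad
\mathrm{Power}=\E\frac{|\hS\cap\cS|}{|\cS|\vee1}.
\]
We require $\mathrm{FDR}\le q$ for a given $q\in(0,1)$. Power $q$ is trivial, since it is obtained by selecting everything with probability $q$.

Dai and Zheng \cite{DZ} introduced \textit{Simultaneous knockoffs} for this problem. They expected the power of their method to fall with $K$, and left its dependence on $n$, $p$ and $K$ open. We bound that power, and then determine what the best possible method can do.

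\subsection{Examples}

A hospital network may look for risk factors that operate at every site, although no site can establish them alone. A genetic consortium may look for variants that affect each of many traits, measured in separate cohorts. In the first example the effects plausibly share a direction, and in the second they need not. We treat both cases, and their thresholds differ.

\subsection{Prior work}

\paragraph{Identifying simultaneous signals}
Methods based on $p$-values include partial conjunction tests \cite{BH}, cross-screening and filtering \cite{BoH,Wang}, and the joint mirror procedure \cite{DHZ}. Conditional associations are treated in \cite{DZ} and by the multi-environment knockoff filter \cite{Li}, whose authors also point to the difficulty of a growing $K$. Recently, Liu and Lin \cite{LL} proved minimax properties for an estimator of the type I error of a conjunction test, and Gui et al.\ \cite{Gui} optimized sample splitting for fixed $K$. For a single Gaussian sequence, the sharp threshold is $\sqrt{2\log(p/s)}$; see \cite{ACR}. We know of no corresponding result for a growing number of experiments.

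\paragraph{Counting zero means}
Jin \cite{Jin} estimated the proportion of zero normal means by Fourier methods. Carpentier and Verzelen \cite{CV} found the separation rates for testing the number of zero means, up to constants. Theirs is the closest work technically, and their rates suggest the order $\log^2K/\log(sK)$ of one term below. Here the constant matters, because it enters the exponent of the largest feasible $K$. Our statistic adapts these Fourier estimators to a setting with no model for the outcome. Our lower bounds use the method of matching priors \cite{LNS,CV,WY}. The idea of screening with some experiments and testing in another comes from \cite{BoH}.

\subsection{Our contributions}

\begin{enumerate}
\item We find the minimax signal strength for all $K$, with exact constants in each of its four phases. This is our main result.
\item We attain it by procedures whose FDR guarantee is finite-sample and needs only the Model-X assumption.
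\item We find a different rate for mutual signals with a common direction.
\item We bound the power of \textit{Simultaneous knockoffs} in finite samples, for all choices of knockoffs and statistics. A similar bound holds for methods based on $p$-values.
\end{enumerate}
Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. Web Appendix A specifies the functions used, and Web Appendix B contains the proofs.

\section{Methods}

\subsection{The Model-X and the Simultaneous knockoff procedures}

A Model-X knockoff $\tX$ is independent of $Y$ given $X$, and swapping any $X_j$ with $\tX_j$ preserves the law of $(X,\tX)$. If $j$ is null, the swap also preserves the law of $(X,\tX,Y)$ \cite[Lemma 3.2]{CFJL}. Knockoffs are drawn independently for each observation.

The procedure of \cite{DZ} computes statistics $[\mathbf Z^k,\widetilde{\mathbf Z}^k]$ from Model-X or Fixed-X \cite{BC} knockoffs in each experiment. It combines them into $\mathbf W\in\R^p$ by a one swap flip sign function (OSFF). This means that swapping feature $j$ in any one experiment negates $W_j$ and changes nothing else. The \textit{Simultaneous knockoff}+ filter selects $\{j:W_j\ge\tau\}$, where $\tau$ is the smallest nonzero $t\in\{|W_1|,\dots,|W_p|\}$ with
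\[
1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\},
\]
and $\tau=\infty$ if there is no such $t$.

\subsection{Audited knockoff framework}

When effects are weak, we cannot confirm an individual feature in an individual experiment. FDR control requires less than that. It is enough for each experiment to confirm that few features on a candidate list are null there. We call this step an audit.

\subsubsection{Preliminaries}

\begin{definition}[Scores]
Fix $B\ge1$. The scores of an observation are $\sigma_j=r(Y,X,\tX)D_j(X_j,\tX_j)$, where $r$ is invariant under all swaps, $D_j$ is antisymmetric, $|r|\le B$ and $|D_j|\le1$. Write $\theta_j=\E\sigma_j$. The scores are normalized if $\E\sigma_j^2\le1$ for all $j$, which is automatic when $B=1$.
\end{definition}

\begin{definition}[Kernel]
A kernel of bandwidth $\omega$ is a function $f:\R\to[0,\infty)$ with $f(0)=1$ and $f(x)=\int e^{\ii tx}\nu(dt)$, where $\nu$ is a complex measure on $[-\omega,\omega]$ of total variation $\|\nu\|<\infty$. Its cost is $c(f)=\|\nu\|(\omega+\omega^2/2)e^{\omega^2/2}$.
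\end{definition}

From $m$ observations we estimate $f(\sqrt m\,\theta_j)$ by
\begin{equation}\label{eq:V}
V_j(f)=\operatorname{Re}\int\prod_{i=1}^m\Big(1+\frac{\ii t\sigma_{ij}}{\sqrt m}\Big)\nu(dt).
\end{equation}
A superscript $k$ will indicate the experiment.

\subsubsection{Algorithm}

\begin{itemize}
\item \textit{Step 1: Score calculation.} Compute scores in each experiment. If $B>1$, return $\emptyset$ unless $n^{-1}\sum_i(\sigma^k_{ij})^2\le1-B/\sqrt{nq}$ for all $j,k$.
\item \textit{Step 2: Screening.} Call the first $m\le n$ observations of an experiment its audit sample. For each $k$, choose $A_k\subseteq[p]$ using any data outside the audit sample of experiment $k$. The same data may be used to reverse the signs of some of the functions $D_j$ for that audit.
\item \textit{Step 3: Audit.} Using those data again, choose a kernel $f_k$ with
\begin{equation}\label{eq:budget}
B\,c(f_k)\le\frac{q\sqrt{|A_k|}}{4K\log(ep)}.
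\end{equation}
The kernel $f_k\equiv1$ always qualifies. Compute $\widehat V_k=\sum_{j\in A_k}V_j^k(f_k)$ on the audit sample.
\item \textit{Step 4: Feature selection.} Let $A=\cap_kA_k$. Return $A$ if $2|A|\ge\max_k|A_k|$ and $\sum_k\widehat V_k\le q|A|/2$. Otherwise return $\emptyset$.
\end{itemize}

\section{Theoretical Results}

\begin{theorem}\label{thm:fdr}
For all $n,p,K$ and all conditional distributions of $Y^k$ given $X^k$, the audited knockoff procedure has $\mathrm{FDR}\le q$.
\end{theorem}

The statistics \eqref{eq:V} can be negative, so the proof must control non-null features as well as null ones. The following lemma does this without any assumption on the outcome.

\begin{lemma}\label{lem:key}
For normalized scores, $\theta_j=0$ for every null $j$, and $\|\theta\|_2\le B$. For every kernel $f$ and every fixed $A\subseteq[p]$,
\begin{align}
|\E V_j(f)-f(\sqrt m\,\theta_j)|&\le\tfrac12\|\nu\|\,\omega^2\theta_j^2\,e^{\omega^2\theta_j^2/2},\label{eq:bias}\\
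\E\Big|\sum_{j\in A}\{V_j(f)-f(\sqrt m\,\theta_j)\}\Big|&\le B\,c(f)\sqrt{|A|}.\label{eq:error}
\end{align}
\end{lemma}

We measure power in the linear model
\begin{equation}\label{eq:model}
Y^k=(X^k)^\top\beta^k+\varepsilon^k,\qquad X^k\sim\mathcal N(0,I_p),\quad\varepsilon^k\sim\mathcal N(0,1)\text{ independent of }X^k.
\end{equation}
Fix $\alpha\in(0,1)$ and put $h=\lceil\alpha K\rceil$. Let $\Theta(\mu)$ be the set of $\beta\in\R^{p\times K}$ such that
\begin{enumerate}
\item[(i)] $|\cS|\ge s$, and $\sqrt n\,|\beta_j^k|\ge\mu$ for all $j\in\cS$ and all $k$;
\item[(ii)] every $j\notin\cS$ is null in at least $h$ experiments;
\item[(iii)] $\|\beta^k\|_2\le\rho$ for all $k$.
\end{enumerate}
Condition (ii) is no restriction when $K\le1/\alpha$. It allows non-mutual signals of different sizes in the remaining experiments. We ask for power on $\Theta(\mu)$, but FDR control must hold outside $\Theta(\mu)$ too.

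Limits are taken as $p\to\infty$, with $q$ and $\alpha$ fixed. We assume that, for constants $0<\gamma<\gamma'\le1$,
\begin{equation}\label{eq:regime}
s=p^{\gamma+o(1)},\qquad\rho\to0,\qquad d:=\min\{p,\lfloor n\rho^2/\log^2(pK)\rfloor\}\ge p^{\gamma'}.
\end{equation}
This permits $p\gg n$. Here $d$ is the number of features that our lower bounds may make non-null without violating (iii).

\begin{definition}[Threshold]
A sequence $\mu$ is \emph{sufficient} if some procedure has $\mathrm{FDR}\le q$ for all conditional distributions of the outcomes, and power tending to one uniformly on $\Theta(\mu)$. It is \emph{insufficient} if every procedure with $\mathrm{FDR}\le q$ for all $\beta$ in \eqref{eq:model} has $\inf_{\Theta(\mu)}\mathrm{Power}\le q+o(1)$.

We call $\mu_*$ a \emph{rate} if $\mu$ is sufficient when $\mu/\mu_*\to\infty$ and insufficient when $\mu/\mu_*\to0$. We call it a \emph{sharp threshold} if $(1+\epsilon)\mu_*$ is sufficient and $(1-\epsilon)\mu_*$ is insufficient for every $\epsilon\in(0,1)$.
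\end{definition}

Put $L=K/\log p$ and $\kappa(\delta)=2\arccosh(\delta^{-1/2})$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}. For every sequence $K\ge2$, a rate is given by
\[
\mu_*^2=\frac1{\log(1+L)}+\frac{\log^2K}{\log(sK)}.
\]
Moreover, the following are sharp thresholds.
\begin{enumerate}
\item[(a)] If $L\to0$ and $d=p^{1-o(1)}$, then $\mu_*=\sqrt{2\log(p/s)/h}$.
\item[(b)] If $L\to\infty$ and $\log K=o(\log p)$, then
\[
\mu_*=\max\Big\{\frac{\kappa(\alpha)}{\sqrt{\log L}},\ \frac{\log K}{\sqrt{\log s}}\Big\}.
\]
\item[(c)] If $\log K/\log p\to\infty$, then $\mu_*=\sqrt{2\log K}$.
\end{enumerate}
\end{theorem}

Part (a) and the first term in (b) are the cost of locating the mutual signals, which decreases with $K$. The second term in (b) and part (c) are the cost of verifying that they are non-null in every experiment, which increases with $K$. The two costs balance at
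\[
\log K\sim\{\kappa(\alpha)^2\log s\}^{1/3},\qquad\mu_*\sim\kappa(\alpha)^{2/3}(\log s)^{-1/6}\to0.
\]
Thus replication in all experiments can be established even when every standardized effect tends to zero. For constant $\mu$, the theorem gives the window stated in the abstract.

The lower bounds apply to procedures that know the model and see all raw data. The upper bounds use the model only through the score means $\theta_j^k$; see condition (M) in Web Appendix B.2. Some restriction like (ii) is needed for additional experiments to help. Without it, the argument in Web Appendix B.3 with $h=1$ shows that $(1-\epsilon)\sqrt{2\log(d/s)}$ is insufficient for every $K$.

In Scenario 2 of the simulations in \cite{DZ}, a mutual signal has one direction but varying strength. This changes both exponents in (b).

\begin{theorem}\label{thm:sign}
Restrict $\Theta(\mu)$ by requiring that $\beta_j^1,\dots,\beta_j^K$ share a sign for each $j\in\cS$. Under \eqref{eq:regime} and the conditions of Theorem \ref{thm:main}(b), a rate is
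\[
\mu_*=\max\Big\{\frac1{(\log L)^{3/2}},\ \frac{\log^2K}{(\log s)^{3/2}}\Big\}.
\]
\end{theorem}

Our last result shows that the usual approaches do not reach these thresholds. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

\begin{theorem}\label{thm:barrier}
(a) Consider linear models with $\mathcal N(0,1)$ errors and $\cS\ne\emptyset$. Allow any designs whose columns have expected squared norm at most $n$. For any Fixed-X or Model-X knockoffs, any compatible statistics and any OSFF, the Simultaneous knockoff+ filter satisfies
\[
\mathrm{Power}\le q+\frac1{|\cS|}\sum_{j\in\cS}\prod_{k=1}^K\big\{2\Phi(\sqrt n\,|\beta_j^k|)-1\big\}.
\]
(b) Consider a procedure based on a $p\times K$ array of independent $z$-scores. Suppose that it has $\mathrm{FDR}\le q$ whenever the null entries have density $\phi$ and each non-null density, divided by $\phi$, is an increasing function of $|z|$. Let $s$ rows have $\mathcal N(\pm\mu,1)$ entries and let the rest be null. Then for some choice of signs,
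\[
\mathrm{Power}\le q+(1-e^{-\mu^2/2})^K.
\]
\end{theorem}

Part (b) covers, for example, the Benjamini--Hochberg procedure applied to maximum $p$-values and the joint mirror procedure. For effects of size $\mu$, both bounds tend to $q$ if $K\to\infty$ and $\mu\le(1-\epsilon)\sqrt{2\log K}$. At constant $\mu$, these methods can therefore handle only a bounded number of experiments, while the optimal method handles $\exp\{(1-o(1))\mu\sqrt{\log s}\}$.

\section{Discussion}

The loss of power anticipated in \cite{DZ} does occur for their filter, but it is not inherent in union null testing. Over a wide range of $K$, auditing a list needs much weaker signals than confirming its members one by one.

Several limits should be noted. We obtain only the rate in the windows $K\asymp\log p$ and $\log K\asymp\log p$, and in Theorem \ref{thm:sign}. Optimality is proved for independent Gaussian covariates with a small total signal, although Theorem \ref{thm:fdr} needs neither assumption. The optimal tuning uses $\alpha$ and $s$. Finally, convergence is logarithmic and \eqref{eq:budget} is conservative. We report no numerical study and make no claim about performance at moderate sizes.

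\appendix
\section*{Web Appendix A: Choices of the functions in the algorithm}

Throughout the appendices, $\eta\in(0,1)$ is a constant, taken small unless specified. Constants $C$ may depend on $\eta,\alpha,q,B$.

\subsection*{A.1: Scores for the linear model}

In \eqref{eq:model}, $\tX=-X$ is a valid knockoff. Let $\psi$ truncate to $[-b,b]$, where $b>1$. Take $D_j=\psi\{(X_j-\tX_j)/2\}/b$ and $r=(1-\eta)b\,\psi(Y)$. Then $\sigma_j=(1-\eta)\psi(Y)\psi(X_j)$, and we may take $B=b^2$.

Let $N\sim\mathcal N(0,1)$, $v^2=1+\|\beta\|_2^2-\beta_j^2$ and $\Psi(u)=\E\psi(u+vN)$. The function $\Psi$ is odd, with $\Psi'(u)=\PP(|u+vN|\le b)$, and $\theta_j=(1-\eta)\E\{\psi(X_j)\Psi(\beta_jX_j)\}$. Since $\E\{N\psi(N)\}=\PP(|N|\le b)$, dominated convergence gives
\[
\theta_j=\big\{(1-\eta)\PP(|N|\le b)^2+o(1)\big\}\beta_j,
\]
uniformly over $\|\beta\|_2\le\rho\to0$. The factor is arbitrarily close to one for small $\eta$ and large $b$.

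Also $\E\sigma_j^2\le(1-\eta)^2(1+3\rho^2)\le1-\eta$ eventually. By \eqref{eq:regime}, $\log(pK)=o(n)$. Hoeffding's inequality then shows that the check in Step 1 is passed with probability tending to one.

\subsection*{A.2: Two-sided kernels}

For $\omega>0$ and $\delta\in(0,1)$, define
\[
f_{\omega,\delta}(x)=\delta\cos^2\Big(\tfrac12\sqrt{\omega^2x^2-\kappa(\delta)^2}\Big).
\]
This is the square of the function of van der Maas \cite{vdM}.

\begin{lemma}\label{lem:two}
The function $f_{\omega,\delta}$ is a kernel of bandwidth $\omega$ with $\|\nu\|=1$. It is at most $\delta$ on $|x|\ge\kappa(\delta)/\omega$, and $\kappa(\delta)\le\log(4/\delta)$.
\end{lemma}

\begin{proof}
Only the Fourier representation needs proof. We use the telegraph process \cite{Kac}. Put $a=\kappa(\delta)/\omega$ and $b=\omega/2$. Let $\xi$ be a stationary Markov chain on $\{\pm1\}$ that flips at rate $a$. By the Feynman--Kac formula,
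\[
\E\Big[e^{\ii x\int_0^b\xi_u\,du};\,\xi_b=\xi_0\Big]
=\tfrac12\operatorname{tr}\exp\Big\{b\begin{pmatrix}\ii x-a&a\\a&-\ii x-a\end{pmatrix}\Big\}
=e^{-ab}\cosh\big(b\sqrt{a^2-x^2}\big).
\]
Dividing by the value at $x=0$ gives the characteristic function of a variable bounded by $\omega/2$. Its square is $f_{\omega,\delta}$.
\end{proof}

\subsection*{A.3: One-sided kernels}

\begin{lemma}\label{lem:one}
Let $J\ge1$ be an integer, $w=\sqrt J$ and $\delta\in(0,1)$. Suppose that $a:=4\log^2(4/\delta)/w^3\le w$. There is a kernel of bandwidth $2w$, with $\|\nu\|\le25^J$, that is at most $\delta$ on $[a,\infty)$.
\end{lemma}

\begin{proof}
Let $T_J$ be the Chebyshev polynomial. Put $y(x)=1-\sin\{(x-a)/(6w)\}$, $\delta_0=\sech^2(3J)$ and
\[
g(x)=f_{w,\delta_0}(x)\,T_J(y(x))^2.
\]
On $[a,6w]$ we have $y\in[0,1]$, so $g\le1$. For $x\ge6w$, Lemma \ref{lem:two} gives $g\le4e^{-6J}(2+\sqrt3)^{2J}\le1$.

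Let $u=\sin\{a/(6w)\}$, which lies in $[a/(7w),1/6]$. Then
\[
g(0)=T_J(1+u)^2\ge\tfrac14(1+\sqrt{2u})^{2J}\ge\tfrac14e^{J\sqrt{2u}}\ge\tfrac14e^{w^{3/2}\sqrt a/2}=1/\delta.
\]
The absolute Fourier coefficients of $y$ sum to $2$. By the Chebyshev recurrence, those of $T_J(y)$ sum to at most $5^J$. The bandwidth of $g$ is at most $w+2J/(6w)\le2w$. Hence $g/g(0)$ is the required kernel.
\end{proof}

\section*{Web Appendix B: Proofs}

\subsection*{B.1: Proof of Theorem \ref{thm:fdr} and Lemma \ref{lem:key}}

Suppose first that $v=\E(\sigma_j^k)^2>1$ for some $j,k$, so that $B>1$. Put $u=B/\sqrt{nq}$. If $u>1$, the check in Step 1 always fails. Otherwise $v-1+u\ge\sqrt v\,u$, and Chebyshev's inequality bounds the probability of passing it by $B^2v/\{n(v-1+u)^2\}\le q$. Hence $\mathrm{FDR}\le q$.

Now suppose that all scores are normalized. Put
\[
F_k=\sum_{j\in A_k}f_k(\sqrt m\,\theta_j^k),\qquad
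\mathcal E=\sum_k\frac{|\widehat V_k-F_k|}{|A_k|\vee1},
\]
where $\theta_j^k$ includes any sign reversal from Step 2. Apply \eqref{eq:error} conditionally on the data outside the $k$-th audit sample. By \eqref{eq:budget},
\begin{equation}\label{eq:E}
\E\mathcal E\le\frac q{4\log(ep)}.
\end{equation}
Since $f_k\ge0$ and $f_k(0)=1$, we have $|A\cap\cH|\le\sum_k|A_k\cap\cH^k|\le\sum_kF_k$. When a nonempty $A$ is returned, Step 4 therefore gives $|A\cap\cH|/|A|\le q/2+2\mathcal E$. The theorem follows from \eqref{eq:E}.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Swapping a null $j$ preserves the joint law and negates $\sigma_j$, so $\theta_j=0$. For any $j\ne l$, null or not, swapping $j$ preserves the law of $(X,\tX)$ and negates $D_jD_l$. Thus $\E D_jD_l=0$, and for complex constants $c_j$,
\begin{equation}\label{eq:orth}
\E\Big|\sum_jc_j\sigma_j\Big|^2\le B^2\,\E\Big|\sum_jc_jD_j\Big|^2\le B^2\sum_j|c_j|^2.
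\end{equation}
Taking $c=\theta$ gives $\|\theta\|_2^2=\E\sum_j\theta_j\sigma_j\le B\|\theta\|_2$.

Put $y=t\theta_j/\sqrt m$. The product in \eqref{eq:V} has mean $(1+\ii y)^m$, and
\[
|(1+\ii y)^m-e^{\ii my}|\le m\,|1+\ii y-e^{\ii y}|\,(1+y^2)^{m/2}\le\tfrac12my^2e^{my^2/2}.
\]
This proves \eqref{eq:bias}. Since $|\theta_j|\le1$, we have $\sum_{j\in A}\theta_j^2\le\sum_{j\in A}|\theta_j|\le B\sqrt{|A|}$. The total bias is therefore at most $\frac12B\|\nu\|\omega^2e^{\omega^2/2}\sqrt{|A|}$.

Fix $t$, let $P=\sum_{j\in A}\prod_i(1+\ii t\sigma_{ij}/\sqrt m)$, and let $P_i$ omit the $i$-th factor from every product. The Efron--Stein inequality gives $\E|P-\E P|^2\le\sum_i\E|P-P_i|^2$. Applying \eqref{eq:orth} conditionally on the other observations,
\[
\E|P-P_i|^2\le\frac{t^2B^2}m\sum_{j\in A}\prod_{l\ne i}\E\Big(1+\frac{t^2\sigma_{lj}^2}m\Big)\le\frac{t^2B^2|A|e^{t^2}}m.
\]
Hence $\E|P-\E P|\le B\omega e^{\omega^2/2}\sqrt{|A|}$. Integrating against $|\nu|$ and adding the bias proves \eqref{eq:error}.
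\end{proof}

\subsection*{B.2: Proof of Theorem \ref{thm:main}, sufficiency}

Sufficiency and insufficiency are statements about the limit of an optimal worst-case power, so they can be checked along subsequences. It is enough to treat three cases:
\[
\text{(I) }L=O(1);\qquad\text{(II) }L\to\infty,\ \log K=o(\log p);\qquad\text{(III) }\log p=O(\log K).
\]
The claimed rate has the order of the expression in (a), (b) and (c), respectively.

By A.1, at the cost of an arbitrarily small relative change in $\mu$, we may replace the linear model by the following condition.
\begin{quote}
(M) The scores are normalized, $B$ is fixed, $\log(pK)=o(n)$, and the check in Step 1 is passed with probability tending to one. Moreover, $|\cS|\ge s$, condition (ii) holds, and $\sqrt n\,|\theta_j^k|\ge\mu$ for all $j\in\cS$ and all $k$.
\end{quote}

The power tends to one if
\begin{gather}
|\cS\setminus A|=o_P(|\cS|),\qquad K\,\big|(\cup_kA_k)\setminus\cS\big|\,\max_k\|f_k\|_\infty=o_P(s),\label{eq:C1}\\
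\PP\big\{f_k(\sqrt m\,\theta_j^k)\le q/(4K)\text{ for all }j\in\cS\text{ and all }k\big\}\to1.\label{eq:C2}
\end{gather}
Indeed, $|A|$ and $\max_k|A_k|$ are then $(1+o_P(1))|\cS|$, and $\sum_kF_k\le(q/4+o_P(1))|\cS|$. By \eqref{eq:E}, the same bound holds for $\sum_k\widehat V_k$. So $A$ is returned with probability tending to one.

In cases (I) and (II), take $f_k=f_{\omega_k,q/(4K)}$ with the largest $\omega_k$ allowed by \eqref{eq:budget}. If $|A_k|\ge s/2$, then $\omega_k^2\ge(1-o(1))\log s$. Given \eqref{eq:C1}, Lemma \ref{lem:two} therefore yields \eqref{eq:C2} whenever
\begin{equation}\label{eq:audit}
\sqrt{m/n}\;\mu\ge(1+\eta)\log(16K/q)/\sqrt{\log s}.
\end{equation}

\paragraph{Case (I).}
Take $m=\lfloor\eta n\rfloor$ and $\zeta_j^k=(n-m)^{-1/2}\sum_{i>m}\sigma_{ij}^k$. Let every $A_k$ be the set of $j$ for which the $h$ smallest values of $(\zeta_j^1)^2,\dots,(\zeta_j^K)^2$ sum to at least $y^2$, where
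\[
y=\frac{1+\eta}{1-\eta}\sqrt{2\log(p/s)+2h\log(3/\eta)}.
\]

Let $j\notin\cS$, and fix $h$ experiments in which it is null. The unit sphere of $\R^h$ has an $\eta$-net of size at most $(3/\eta)^h$. If $j\in A$, the vector of these $h$ statistics has inner product at least $(1-\eta)y$ with some net point. Since $y=o(\sqrt n)$, Bernstein's inequality gives
\[
\PP(j\in A)\le(3/\eta)^h\exp\{-(1-o(1))(1-\eta)^2y^2/2\}\le(s/p)^{1+\eta}.
\]
Thus $\E|A\setminus\cS|\le s(s/p)^\eta=o(s/K)$.

Let $j\in\cS$. The variable $\|\zeta_j-\E\zeta_j\|_2^2$ has mean at most $K$ and variance $O(K)$. So $\|\zeta_j-\E\zeta_j\|_2\le\sqrt K+(\log p)^{1/3}$ with probability $1-o(1)$. On that event $j\in A$, provided that
\[
\sqrt{(1-\eta)h}\,\mu\ge y+\sqrt K+(\log p)^{1/3}.
\]
For small $\eta$, this inequality and \eqref{eq:audit} both hold when $\mu\ge(1+\epsilon)\sqrt{2\log(p/s)/h}+C$. This proves sufficiency for (a) and for the rate in case (I).

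\paragraph{Case (II).}
Take $m=n$ and $g=f_{\omega,\alpha-4\eta}$ with $\omega^2=(1-\eta)\log L$. Suppose that $\mu\ge\kappa(\alpha-4\eta)/\omega$. Writing $\nu$ for the measure of $g$, we use only the properties
\begin{equation}\label{eq:screen}
g(\sqrt n\,\theta_j^k)\le\alpha-4\eta\quad(j\in\cS),\qquad M:=\|\nu\|e^{(1+\eta)\omega^2/2}=o(\sqrt L).
\end{equation}
Let $U_j^k$ be $V_j^k(g)$ truncated to $[-M,M]$, and put
\[
A_k=\Big\{j:\sum_{l\ne k}U_j^l\le(\alpha-2\eta)K\Big\}.
\]

We have $|V_j^k(g)|\le\|\nu\|\exp\{\omega^2\sum_i(\sigma_{ij}^k)^2/(2n)\}$. By Hoeffding's inequality, truncation therefore changes the mean by at most $M^{B^2}e^{-2n\eta^2/B^4}=o(1)$.

Call $j$ exceptional if $\max_k|\theta_j^k|>1/K$. By Lemma \ref{lem:key}, there are at most $B^2K^3=p^{o(1)}$ exceptional features. For the others, \eqref{eq:bias} gives $\E U_j^k=g(\sqrt n\,\theta_j^k)+o(1)$ uniformly. Hence $\sum_k\E U_j^k$ is at most $(\alpha-4\eta+o(1))K$ for $j\in\cS$, and at least $(\alpha-o(1))K$ for $j\notin\cS$.

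The experiments are independent, so
\[
\PP\Big\{\Big|\sum_k(U_j^k-\E U_j^k)\Big|>\eta K\Big\}\le2e^{-\eta^2K/(2M^2)}=o(1/p).
\]
Omitting one term changes the sum by at most $M=o(K)$. With probability tending to one, every $A_k$ thus agrees with $\cS$ outside the exceptional features. This proves \eqref{eq:C1}. Combining the condition on $\mu$ with \eqref{eq:audit} and taking $\eta$ small proves sufficiency in (b).

\paragraph{Case (III).}
Here the classical conjunction test suffices. After Step 1, select $j$ if $|n^{-1/2}\sum_i\sigma_{ij}^k|\ge t$ for every $k$, where $t$ solves
\[
2\exp\Big\{-\frac{t^2}{2+2Bt/(3\sqrt n)}\Big\}=\frac qp.
\]
For normalized scores, Bernstein's inequality bounds the probability of any false selection by $q$. Other scores are handled as in B.1.

We have $t\sim\sqrt{2\log p}$. For a given $j$, with probability $1-o(1)$, all $K$ standardized sums are within $(1+\eta)\sqrt{2\log K}$ of their means. So $\mu\ge(1+\epsilon)(\sqrt{2\log K}+\sqrt{2\log p})$ is sufficient. This gives (c) and the rate in case (III). \qed

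\subsection*{B.3: Proof of Theorem \ref{thm:main}, insufficiency}

\paragraph{Reduction to normal means.}
Let only the first $d$ features have nonzero coefficients. Put $\lambda=\sqrt n+\sqrt d+\sqrt{2\log(pK)}$, so that $\lambda\sim\sqrt n$, and put $x_j^k=\lambda\beta_j^k$. Suppose that we observe independent $G_j^k\sim\mathcal N(x_j^k,1)$ for $j\le d$.

Draw Gaussian design matrices, and let $H_k$ be the first $d$ columns of the $k$-th, divided by $\lambda$. An $n\times d$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$ \cite{DS}. So all $\|H_k\|\le1$ with probability at least $1-1/p$. On that event,
\[
\mathbf Y^k=H_kG^k+(I-H_kH_k^\top)^{1/2}\xi^k,\qquad\xi^k\sim\mathcal N(0,I_n)\text{ independent},
\]
has the conditional law prescribed by \eqref{eq:model}. Run a given procedure on these data, and return $\emptyset$ off the event. This preserves FDR control and loses at most $1/p$ in power.

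It is therefore enough to consider randomized procedures based on $G$. All priors below satisfy $|x_j^k|\le\log(pK)$ eventually, which implies (iii). Also, $|x_j^k|\ge a$ implies $\sqrt n\,|\beta_j^k|\ge(1-o(1))a$.

We use the following inequality, valid under any prior and for any $u\ge1$:
\begin{equation}\label{eq:basic}
\E\min\{1,|\hS|/u\}=\E\frac{|\hS|}{|\hS|\vee u}\le q+\E\frac{|\hS\cap\cS|}{|\hS|\vee u}.
\end{equation}

\paragraph{The cost of locating the signals.}
Let $Q_1$ be a prior on rows with $\min_k|x^k|\ge a$. Let $Q_0$ be a prior under which a row has fewer than $h$ zeros with probability $o(1/p)$. Let $\Lambda$ be the likelihood ratio of an observed row under $Q_1$ against $Q_0$. We claim that $(1-\epsilon)a$ is insufficient if
\begin{equation}\label{eq:locate}
\PP_{Q_1}(\Lambda>\ell)\to0,\qquad\ell=(d/s)^{1-\eta}.
\end{equation}

Put each $j\le d$ in a set $\cS'$ independently with probability $2s/d$. Draw its row from $Q_1$ if $j\in\cS'$, and from $Q_0$ otherwise. With probability tending to one, $\cS=\cS'$, $|\cS|\sim2s$ and $\beta\in\Theta((1-\epsilon)a)$. The average power is therefore at most the left side of \eqref{eq:basic} with $u=2s$, plus $o(1)$.

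The rows with $\Lambda_j>\ell$ contribute at most $\PP_{Q_1}(\Lambda>\ell)$ to $\E\{|\hS\cap\cS'|/(|\hS|\vee2s)\}$. Every other row has $\PP(j\in\cS'\mid G)=O(s\ell/d)=o(1)$. Conditioning on $G$ shows that these rows together contribute $o(1)$. The claim follows from \eqref{eq:basic}.

\paragraph{The cost of verifying the signals.}
Let $\pi_0,\pi_1$ be priors on $\R$ with $\pi_1(|x|<a)=0$. Let $\chi^2$ be the chi-squared divergence between $\pi_0*\phi$ and $\pi_1*\phi$, in either order. We claim that $(1-\epsilon)a$ is insufficient if
\begin{equation}\label{eq:verify}
K\pi_0\{0\}\to\infty,\qquad sK\chi^2\to0.
\end{equation}

Draw the entries of the first $s$ rows independently from $\pi_i$, and set all others to zero. Under $\pi_0$, we have $\E|\cS|=s(1-\pi_0\{0\})^K=o(s)$. So \eqref{eq:basic} gives $\E\min\{1,|\hS|/s\}\le q+o(1)$. The two laws of $G$ have divergence $(1+\chi^2)^{sK}-1\to0$, so the same bound holds under $\pi_1$. Under $\pi_1$ the parameter lies in the class and $|\cS|=s$, so this bounds the average power.

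\paragraph{Choice of priors.}
We use the following lemma, proved in B.4.

\begin{lemma}\label{lem:priors}
Fix $\eta\in(0,1)$. For all large $\omega$ and all $a\in(0,\omega]$, there are priors $\pi_0,\pi_1$ on $[-C\omega,C\omega]$ with $\pi_1(|x|<a)=0$, $\pi_0\{0\}=(1-\eta)\sech^2(\omega a/2)$ and
\[
\chi^2:=\int\frac{(\pi_1*\phi-\pi_0*\phi)^2}{\pi_0*\phi}\le C\omega\exp\{a^2-(1-\eta)^2\omega^2\}.
\]
\end{lemma}

\emph{Case (I) and part (a).} Let $Q_1$ be the point mass at $(a,\dots,a)$. Obtain $Q_0$ by setting $h$ coordinates to zero. Under $Q_1$, $\log\Lambda\sim\mathcal N(ha^2/2,ha^2)$. So \eqref{eq:locate} holds with $ha^2=2(1-2\eta)\log(d/s)$. Here $\log(d/s)\asymp\log p$, and in (a) we have $\log(d/s)\sim\log(p/s)$.

\emph{Part (b), first term.} Apply Lemma \ref{lem:priors} with
\[
\omega^2=(1-\eta)^{-3}\log L,\qquad a=\kappa\Big(\frac{\alpha+\eta}{1-\eta}\Big)\Big/\omega,
\]
and let $Q_i=\pi_i^{\otimes K}$. Then $\pi_0\{0\}=\alpha+\eta$, so a $Q_0$ row has fewer than $h$ zeros with probability at most $e^{-2\eta^2K}=o(1/p)$. Also $\chi^2=o(1/L)$, so $\E_{Q_1}\Lambda=(1+\chi^2)^K=p^{o(1)}$. Markov's inequality gives \eqref{eq:locate}.

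\emph{Part (b), second term.} Take $\omega^2=(1-\eta)^{-3}\log(sK)$ and $a=(1-\eta)(\log K)/\omega$. Since $\sech^2(u/2)\ge e^{-u}$, we have $\pi_0\{0\}\ge(1-\eta)K^{\eta-1}$. Since $a^2=o(\log s)$, we have $sK\chi^2\to0$. Thus \eqref{eq:verify} holds, with $a\sim(1-\eta)^{5/2}\log K/\sqrt{\log s}$.

\emph{Case (III).} Take $\eta=1/2$, $\omega^2=16\log(sK)$ and $a=(\log K)/(2\omega)$, so that $a\asymp\sqrt{\log K}$. Then $\pi_0\{0\}\ge K^{-1/2}/2$ and $\chi^2\le C\omega(sK)^{-3}$. Hence \eqref{eq:verify} holds.

\emph{Part (c).} Let $a^2=2(1-3\eta)\log K$ and $b=K^{\eta-1}$. Let $\pi_1$ be uniform on $\{\pm a\}$, and let $\pi_0$ be $(1-b)\pi_1$ plus an atom of mass $b$ at zero. Since $\pi_1*\phi\ge e^{-a^2/2}\phi$, the divergence with $\pi_1*\phi$ in the denominator is at most $b^2e^{a^2/2}=K^{-1-\eta}$. As $s=K^{o(1)}$, \eqref{eq:verify} holds.

Taking $\eta$ small in (a), (b) and (c) completes the proof. \qed

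\subsection*{B.4: Proofs of the lemmas related to Theorem \ref{thm:main}}

Write $\widehat\Delta(t)=\int e^{\ii tx}\Delta(dx)$, and let $\Delta_\pm$ be the positive and negative parts of a signed measure $\Delta$. We first construct a measure that is dual to the kernel of Lemma \ref{lem:two}.

\begin{lemma}\label{lem:signed}
Let $\Omega,b>0$ and $\eta\in(0,1)$. Let $N\ge1$ be an integer, and put $R=2eN/(\eta\Omega)$. There is a signed measure $\Delta$ on $\{0\}\cup\{b\le|x|\le R\vee b\}$ such that $\Delta_+$ and $\Delta_-$ have equal mass at most one, $\Delta\{0\}=\sech^2(\Omega b/2)$, and
\[
|\widehat\Delta(t)|\le20e^{-2N}\quad\text{for }|t|\le(1-\eta)\Omega.
\]
\end{lemma}

\begin{proof}
For $l\in\mathbb Z$, put $u_l=\pi l/\Omega$, $x_l=(b^2+u_l^2)^{1/2}$ and $w_l=b\sinh(\Omega b)/(\Omega x_l^2)$. Let $g$ be even and entire with $|g(z)|\le e^{\Omega|\operatorname{Im}z|}$. Integrate $g(z)/\{(z^2+b^2)\sin\Omega z\}$ over the circles $|z|=\pi(J+1/2)/\Omega$, with integers $J\to\infty$. The integrand is $O(|z|^{-2})$ on them, so its residues sum to zero. This gives
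\[
\sum_l(-1)^lw_l\,g(u_l)=g(\ii b).
\]
Apply this to $\cos\Omega z$ and to $\cos(t\sqrt{z^2+b^2})$ with $|t|\le\Omega$. The latter is allowed because $|\operatorname{Im}\sqrt{z^2+b^2}|\le|\operatorname{Im}z|$. We obtain
\[
\sum_lw_l=\cosh\Omega b,\qquad\sum_l(-1)^lw_l\cos(tx_l)=1\quad(|t|\le\Omega).
\]
In particular, $\sum_{l\text{ even}}w_l=\cosh^2(\Omega b/2)$. With $\delta_x$ denoting a point mass, define
\[
\Delta_0=\sech^2(\Omega b/2)\Big\{\delta_0-\sum_l(-1)^lw_l\,\frac{\delta_{x_l}+\delta_{-x_l}}2\Big\}.
\]
Its positive and negative parts both have mass one, and $\widehat\Delta_0=0$ on $[-\Omega,\Omega]$.

It remains to make the support compact. Let $\xi$ have density proportional to $\{\sin(ct)/(ct)\}^{2N}$, where $c=e/(\eta\Omega)$. Its characteristic function $\varphi$ is a multiple of the $2N$-fold convolution of the uniform density on $[-c,c]$. Hence $0\le\varphi\le1$, $\varphi(0)=1$, and $\varphi$ vanishes outside $[-R,R]$. Moreover,
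\[
\PP(|\xi|>\eta\Omega)\le\frac{\int_{|u|>e}u^{-2N}du}{\int_{|u|\le N^{-1/2}}(1-u^2/6)^{2N}du}\le\frac{2e^{1-2N}/(2N-1)}{4/(3\sqrt N)}\le5e^{-2N}.
\]
The transform of $\varphi\Delta_0$ is $\E\widehat\Delta_0(t+\xi)$, which has modulus at most $10e^{-2N}$ for $|t|\le(1-\eta)\Omega$. In particular, its total mass $m_0$ satisfies $|m_0|\le10e^{-2N}$.

Put $\Delta=\varphi\Delta_0-m_0\delta_b$. This measure has total mass zero, and one of its two parts is dominated by the corresponding part of $\Delta_0$. So both parts have mass at most one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:priors}]
Apply Lemma \ref{lem:signed} with $\Omega=\omega$, $b=a$ and $N=\lceil\omega^2\rceil$, so that $2e\omega\le R\le C\omega$. Let $U$ be uniform on $\{a\le|x|\le2R\}$, and put
\begin{equation}\label{eq:pi}
\pi_0=(1-\eta)\Delta_++cU,\qquad\pi_1=(1-\eta)\Delta_-+cU,
\end{equation}
where $c\ge\eta$ makes both probability measures. The claims about the supports and the atom follow. By Plancherel's identity and $|\widehat\Delta|\le2$,
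\[
\int(\Delta*\phi)^2=\frac1{2\pi}\int|\widehat\Delta(t)|^2e^{-t^2}dt\le Ce^{-(1-\eta)^2\omega^2}.
\]

For $|z|\le2R$, we have $\pi_0*\phi(z)\ge\eta\,\phi(a+1)/(4R)$. Since $(a+1)^2/2\le a^2+1$, this range contributes at most the claimed bound.

For $|z|>2R$, we have $|\Delta*\phi(z)|\le\phi(|z|-R)$ and $\pi_0*\phi(z)\ge\eta\,\phi(|z|-R)/4$. This range contributes at most $C\Phi(-R)\le Ce^{-\omega^2}$.
\end{proof}

\subsection*{B.5: Proof of Theorem \ref{thm:sign}}

\paragraph{Sufficiency.}
Let $\mu/\mu_*\to\infty$, and follow case (II) of B.2 with $\eta=\alpha/8$. By A.1, the score means of a mutual signal share a sign.

For screening, use Lemma \ref{lem:one} with $J=\lfloor(\log L)/20\rfloor$ and $\delta=\alpha/2$. Then $a\asymp(\log L)^{-3/2}$ and $M^2\le25^{2J}e^{8J}=o(L)$. So \eqref{eq:screen} holds for the positive mutual signals. Run the screen on both $\sigma$ and $-\sigma$, and let $A_k$ be the union of the two results. As before, with probability tending to one, every $A_k$ agrees with $\cS$ outside a fixed set of $p^{o(1)}$ features.

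In the audit of experiment $k$, multiply $\sigma_j^k$ by the sign of $\sum_{l\ne k}\sum_i\sigma_{ij}^l$. For $j\in\cS$, Hoeffding's inequality bounds the probability of a wrong sign by $\exp\{-(K-1)\mu^2/(2B^2)\}$. This is $o\{1/(pK)\}$, because $L/\log^3L\to\infty$.

Take $f_k$ from Lemma \ref{lem:one} with $J=\lfloor(\log s)/20\rfloor$ and $\delta=q/(4K)$ if it satisfies \eqref{eq:budget}, and take $f_k\equiv1$ otherwise. The cost and supremum of this kernel are $O(s^{1/3})$, so it satisfies \eqref{eq:budget} when $|A_k|\ge s/2$. Here $a\asymp\log^2K/(\log s)^{3/2}=o(\sqrt J)$. Thus \eqref{eq:C1} and \eqref{eq:C2} hold.

\paragraph{Insufficiency.}
Fix $\eta\in(0,1)$. Let $\omega$ be large and $a\in(0,\omega]$, and suppose that
\[
\varpi:=(1-\eta)\sech^2(22\,\omega^{3/2}\sqrt a)\ge e^{-\omega^2}.
\]
We construct priors on $[0,4\omega]$ with $\pi_1([0,a))=0$, $\pi_0\{0\}=\varpi$ and $\chi^2\le e^{-\omega^2}$, where $\chi^2$ is defined as in Lemma \ref{lem:priors}.

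Apply Lemma \ref{lem:signed} with its parameter $\eta$ equal to $1/2$, and with $\Omega=44\,\omega^{3/2}$, $b=\sqrt a$ and $N=\lceil3\omega^2\rceil$. The resulting $\Delta$ is supported on $[-\sqrt\omega,\sqrt\omega]$. Its image $\Delta'$ under $x\mapsto x^2$ is supported on $\{0\}\cup[a,\omega]$. Define the priors by \eqref{eq:pi}, using $\Delta'$ and the uniform distribution $U$ on $[a,4\omega]$.

For $z>4\omega$, we have $|\Delta'*\phi(z)|\le\phi(z-\omega)$ and $\pi_0*\phi(z)\ge\frac34\eta\,\phi(z-\omega)$. For $z<-3\omega$, we have $|\Delta'*\phi(z)|\le\phi(z)$ and $\pi_0*\phi(z)\ge e^{-\omega^2}\phi(z)$. These two ranges contribute at most $Ce^{\omega^2}\Phi(-3\omega)$ to $\chi^2$.

For $z\in[-3\omega,4\omega]$, we have $\pi_0*\phi(z)\ge\eta\,\phi(4\omega+1)/(4\omega)\ge e^{-9\omega^2}$. Write $\Delta'*\phi(z)=\int g\,d\Delta$ with $g(x)=\phi(z-x^2)$. For real $x$,
\[
|g(x\pm\ii\sqrt\omega)|=e^{2\omega z+4\omega^2}\phi(z+3\omega-x^2)\le e^{12\omega^2}\phi(z+3\omega-x^2).
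\]
The integral $\int\phi(v-x^2)dx$ is bounded uniformly in $v$. Shifting the contour thus gives $|\widehat g(t)|\le C\min\{1,e^{12\omega^2-|t|\sqrt\omega}\}$. By Fourier inversion, splitting at $|t|=\Omega/2$,
\[
|\Delta'*\phi(z)|\le C\Omega e^{-6\omega^2}+Ce^{-10\omega^2}.
\]
This range contributes at most $C\omega\Omega^2e^{-3\omega^2}$. Hence $\chi^2\le e^{-\omega^2}$ for large $\omega$.

Both arguments in B.3 apply to the restricted class, since $\pi_1$ is supported on positive values. Let $\eta=(1-\alpha)/4$.

For the first term, take $\omega^2=2\log L$ and $a=c\,\omega^{-3}$, with $c>0$ small enough that $\varpi\ge\alpha+\eta$. Then $\chi^2=o(1/L)$, and \eqref{eq:locate} follows as before.

For the second term, take $\omega^2=2\log(sK)$ and $a=\log^2K/(88^2\omega^3)$. Then $\varpi\ge(1-\eta)K^{-1/2}$ and $\chi^2\le(sK)^{-2}$, so \eqref{eq:verify} holds. \qed

\subsection*{B.6: Proof of Theorem \ref{thm:barrier}}

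\paragraph{Part (a).}
Fix $j$. Let $P_k$ be the law of $[\mathbf Z^k,\widetilde{\mathbf Z}^k]$, and let $P_k'$ be its law after swapping $j$. Then $P_k'$ is also the law of the unswapped statistics when the conditional mean of $\mathbf Y^k$ is shifted by $\beta_j^k(\widetilde{\mathbf X}_j^k-\mathbf X_j^k)$. For Model-X knockoffs this follows from exchangeability. For Fixed-X knockoffs it holds because the statistics depend only on the swap-invariant Gram matrix and the Gaussian vector $[\mathbf X^k\ \widetilde{\mathbf X}^k]^\top\mathbf Y^k$. Therefore
\[
\mathrm{TV}(P_k,P_k')\le\E\Big\{2\Phi\Big(\tfrac12|\beta_j^k|\,\|\mathbf X_j^k-\widetilde{\mathbf X}_j^k\|_2\Big)-1\Big\}\le2\Phi(\sqrt n\,|\beta_j^k|)-1=:t_{jk}.
\]
The last step uses the concavity of $\Phi$ on $[0,\infty)$ and $\E\|\mathbf X_j^k-\widetilde{\mathbf X}_j^k\|_2\le2\sqrt n$.

Rerun the filter with $W_j$ replaced by $|W_j|$. Let $\tau_j$ be its threshold and $R_j$ its number of selections. Put $\Gamma_j=\mathbf 1\{|W_j|\ge\tau_j\}/(R_j\vee|\cS|)$. The function $\operatorname{sign}(W_j)\Gamma_j$ is negated by swapping $j$ in any one experiment. By independence of the experiments,
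\begin{equation}\label{eq:xor}
\E\{\operatorname{sign}(W_j)\Gamma_j\}=\int\operatorname{sign}(W_j)\Gamma_j\;d\bigotimes_k\frac{P_k-P_k'}2\le\frac1{|\cS|}\prod_kt_{jk}.
\end{equation}
The product vanishes for $j\in\cH$. Also,
\[
\sum_j\mathbf 1\{W_j>0\}\Gamma_j=\frac{|\hS|}{|\hS|\vee|\cS|}\ge\frac{|\hS\cap\cS|}{|\cS|}.
\]
After summing \eqref{eq:xor} over $j$, it remains to show that $\sum_j\mathbf 1\{W_j<0\}\Gamma_j\le q$.

We use the leave-one-out argument of \cite{BCS}. Suppose that $I=\{j:W_j<0,\ \Gamma_j>0\}$ is nonempty, and let $t=\min_{j\in I}\tau_j$. Put $N_\pm=\#\{j:\pm W_j\ge t\}$. Every $j\in I$ has $|W_j|\ge t$, so flipping any one of them gives the same counts $N_--1$ and $N_++1$ at level $t$. This level meets the filter's criterion for the minimizer, and hence for every $j\in I$. Thus $\tau_j=t$ and $R_j=N_++1$ for all $j\in I$, and $|I|\le N_-\le q(N_++1)$. This is the required bound.

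\paragraph{Part (b).}
Choose the signs independently and uniformly. Each entry of the $s$ rows then has density
\[
e^{-\mu^2/2}\phi(z)\cosh(\mu z)=e^{-\mu^2/2}\phi(z)+e^{-\mu^2/2}\phi(z)\{\cosh(\mu z)-1\}.
\]
The same data distribution arises if each of these entries is independently null with probability $e^{-\mu^2/2}$, and otherwise has density proportional to the second term. That density is allowed by the hypothesis. In this second description, $\E|\cS|=s(1-e^{-\mu^2/2})^K$. So \eqref{eq:basic} gives $\E\min\{1,|\hS|/s\}\le q+(1-e^{-\mu^2/2})^K$. The left side bounds the power averaged over the signs. \qed

\end{document}
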